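# Short Proofs of the Markov Theorems for Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Vassend (2026) shows that the local, global, and decomposition forms of the value Causal Markov Condition (v-CMC) are equivalent, and that $v$-separation is sound and complete for conditional value independence. The hard steps are imported from the theory of $d$-separation. This paper proves both theorems directly from the definitions. The equivalence reduces to one partition of the graph and an induction with no case analysis. For completeness we write down a value function, a weighted sum of indicators of open walks, whose independencies are exactly the $v$-separations. No probability distribution, moral graph, or external theorem is used.

## 1 Introduction

A joint probability distribution determines its marginals, but a joint utility does not determine the utilities of smaller sets of variables. Suppose a prescription leads a patient to take a drug, which lowers blood pressure, which prevents a stroke. A decomposition of the utility of these four variables says nothing, on its face, about the three that remain when the second is omitted. Yet the global v-CMC makes a claim about those three: given blood pressure, the prescription and the stroke are value independent. The textbook route from a factorization to an independence, which sums out the unwanted variables, is not available.

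Vassend (2026) closes this gap with a weak axiom, conditional consistency. He verifies that value independence is then a semi-graphoid, reverses the graph, and cites the equivalence of local and global Markov properties for semi-graphoids (Lauritzen, 2019, Theorem 2.44). For completeness he takes the logarithm of a positive distribution supplied by the theorems of Geiger, Verma and Pearl (1990) and Meek (1995).

We replace all three imported theorems by short arguments, based on two observations.

(i) Consistency is a sandwich rule: a conditional value that agrees at two nested conditioning sets is constant between them. Once the graph has been split into two parts, this rule lets us delete a node by the same calculation whether or not that node is conditioned on.

(ii) The function recording whether one fixed walk is open given $S$, regarded as a function of $S$, already satisfies every independence required by the graph. A weighted sum of these functions satisfies no others.

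### 1.1 Related work

The subtractive notion of conditional value goes back to Brafman and Engel (2010). Steudel, Janzing and Schölkopf (2010) relate local, global, and decomposition conditions for submodular information measures. Value functions need not be submodular.

The closest earlier proofs of the equivalence are those for semi-graphoids. Verma and Pearl (1988) delete the last node and distinguish four cases according to its place in the independence statement. One case follows by symmetry, and each of the others requires a separation to be established in the smaller graph. Lauritzen et al. (1990) carry out an induction on moral graphs of ancestral sets, and prove separately that this criterion matches $d$-separation. Richardson (2003) and Forré (2021) use related inductions.

From this line of work we take the deletion of an extreme node, the enlargement of the separated sets to fill a closed set, and the rerouting of paths. Our Lemma 1 is, with arrows reversed, one direction of the pruning test of Darwiche (2009); see also Henson, Lal and Pusey (2014) and Fritz and Klingler (2023). The simplification is that our induction carries only a condition on single arrows, which survives deletion automatically. It therefore involves no paths or separation statements, and the sandwich rule merges its cases.

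For completeness, Geiger and Pearl (1988) prune the graph to a singly connected one, build a Gaussian distribution on it, and evaluate a determinant. They then combine witnesses by a product, of which our weighted sum is an analogue. Mohammadi et al. (2018) represent DAG models by submodular functions derived from Gaussian models. Our witness needs neither pruning nor linear algebra, and we know of no earlier use of it. The open walks from which it is built are the reversed superactive routes of Studený (1998), to whom Lemma 3 is due; compare Shachter (1998). Everything we borrow is proved below.

## 2 Setup and standing assumptions

Let $G=(V,E)$ be a finite DAG whose nodes are variables. Write $\mathrm{Ch}(v)$ for the children of $v$, and $\mathrm{NA}(v)$ for the nodes other than $v$, its children, and its ancestors. A set is *child-closed* if it contains the children of its members. We abbreviate $S\setminus\{r\}$ to $S-r$, whether or not $r\in S$.

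A value function assigns a real number $u(S)$ to each realization of each set $S\subseteq V$, with $u(\emptyset)=0$. As in Vassend (2026), $u$ is assumed to be defined on the sets that the arguments involve. All equations are asserted for all realizations. For disjoint sets, put $u(A\mid C)=u(A\cup C)-u(C)$.

**Definition 1 (Conditional value independence).** For disjoint $A,B,C$, we write $A\perp_u B\mid C$ if $u(A\mid B\cup C)=u(A\mid C)$. Equivalently, the quantity

$$\Delta_u(A,B\mid C)=u(A\cup B\cup C)-u(A\cup C)-u(B\cup C)+u(C)$$

vanishes. In particular, the relation is symmetric in $A$ and $B$.

**Definition 2 (Conditional consistency).** The function $u$ is *consistent* if $A\perp_u B\mid C$ implies $A\perp_u B'\mid C$ for every $B'\subseteq B$.

Vassend imposes consistency on all value functions, and so do we. Substituting $C=S$, $B=U\setminus S$, and $B'=T\setminus S$ turns the definition into the **sandwich rule**: for $S\subseteq T\subseteq U$ and $A$ disjoint from $U$,

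$$u(A\mid S)=u(A\mid U)\quad\Longrightarrow\quad u(A\mid S)=u(A\mid T)=u(A\mid U).$$

## 3 The three formulations and the graphical criterion

**Definition 3 (Local v-CMC).** For all $v\in V$ and $N\subseteq\mathrm{NA}(v)$, we have $v\perp_u N\mid\mathrm{Ch}(v)$.

**Definition 4 (Decomposition v-CMC).** For every child-closed $W$, we have $u(W)=\sum_{v\in W}u(v\mid\mathrm{Ch}(v))$.

A *walk* is a finite sequence of successively adjacent nodes, with edges traversed in either direction and repetitions allowed. A *path* is a walk without repeated nodes. A *fork* of a walk is an interior position of the form $\cdot\leftarrow m\to\cdot$.

**Definition 5 ($v$-separation).** A path is *blocked* by $Z$ if some interior node that is not a fork lies in $Z$, or some fork neither lies in $Z$ nor has an ancestor in $Z$. For disjoint $X,Y,Z$, the set $Z$ *$v$-separates* $X$ and $Y$ if it blocks every path between them.

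**Definition 6 (Global v-CMC).** Whenever $Z$ $v$-separates $X$ and $Y$, we have $X\perp_u Y\mid Z$.

The first result is Vassend's Equivalence Theorem.

**Theorem 1 (Equivalence).** *For every DAG and every consistent value function, the local, global, and decomposition v-CMC are equivalent.*

*Outline (full proof in Appendix B).* The substantial step is to derive the global condition. Given a separation, we split $X\cup Y\cup Z$ and its descendants into two parts, one containing $X$ and the other $Y$, so that every arrow between the parts points into $Z$. We then delete parentless nodes one at a time, using the sandwich rule twice for each.

The second is his Soundness and Completeness Theorem, with one witness serving for all triples.

**Theorem 2 (Soundness and completeness).** *Let $G$ be a DAG, and let $X,Y,Z$ range over disjoint subsets of $V$.*

1. *If $Z$ $v$-separates $X$ and $Y$, then $X\perp_u Y\mid Z$ for every consistent $u$ obeying the decomposition v-CMC.*
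2. *There is a consistent, integer-valued $u$ obeying the decomposition v-CMC such that $X\perp_u Y\mid Z$ fails whenever $Z$ does not $v$-separate $X$ and $Y$.*

Part 1 is contained in Theorem 1. Part 2 is proved in Appendix C.

## 4 Conclusion

Both theorems are easier to prove for value functions directly than by translation from probability. Contraction becomes transitivity of equality, and the other semi-graphoid reasoning reduces to symmetry and the sandwich rule. The absence of marginalization even helps with completeness, since values on different sets of variables can be chosen freely and read off the graph.

## Appendix A. Two notes on scope

First, neither of the assumptions inherited from Vassend can be dropped. On the chain $x\to a\to m\to y$, let $u(S)$ be $1$ for $S=\{x,m,y\}$ and $0$ otherwise. No local statement involves that set, so the local v-CMC holds, although $\Delta_u(x,y\mid m)=1$. Thus consistency is needed. Restricted to subsets of $\{x,m,y\}$, the same function is consistent and still violates the global condition. Thus the convention on domains is needed too.

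Second, our witness for completeness depends only on which variables are assessed. Vassend's definition of a utility function permits this, and it makes the witness valid for arbitrary nonempty state spaces. One can add any terms $\sum_{v\in S}h_v(x_v)$ depending on the realizations without changing $\Delta_u$. We make no claim to reprove the completeness of $d$-separation for probability distributions, which Theorem 2 does not require.

## Appendix B. Proof of the equivalences

For disjoint $X,Y,Z$, let $H$ be the following subgraph of $G$. Its nodes are those of $X\cup Y\cup Z$ and their descendants. Its arrows are all the arrows between these nodes that do not point into $Z$.

**Lemma 1 (Disconnection).** *If $Z$ $v$-separates $X$ and $Y$, then no path in $H$ joins $X$ to $Y$.*

*Proof.* Otherwise choose such a path $\pi$ with the fewest forks. It is blocked, but has no arrow into $Z$, so it has a fork $m$ that neither lies in $Z$ nor descends from $Z$. Since $m$ is a node of $H$, a directed path $\delta$, possibly of length zero, leads to $m$ from $X$ or $Y$, say from $X$. This path avoids $Z$, so it lies in $H$.

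Follow $\delta$ until it first meets the part of $\pi$ from $m$ to its end in $Y$, and continue along that part. The result is a path in $H$ from $X$ to $Y$. Its forks are all forks of $\pi$ strictly beyond $m$, contradicting minimality. ∎

We compare all three formulations with the following condition:

$$u(r\mid W-r)=u(r\mid\mathrm{Ch}(r))\quad\text{whenever $W$ is child-closed and $r\in W$ has no parent in $W$.}\tag{$\star$}$$

By acyclicity, every nonempty child-closed $W$ has such a node $r$, and $W-r$ is again child-closed.

**Lemma 2 (Splitting).** *Assume $(\star)$. Let a child-closed set $W$ be the disjoint union of $L$ and $R$, and let $Z\subseteq W$. If every arrow between $L$ and $R$ points into $Z$, then*

$$(R\setminus Z)\perp_u(L\setminus Z)\mid Z.$$

*Proof.* We use induction on $|W|$, the empty case being trivial. Take $r\in W$ with no parent in $W$; by symmetry, $r\in L$. Put $B=R\setminus Z$ and $T=L\cup Z=W\setminus B$. We must show $u(B\mid T)=u(B\mid Z)$.

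The hypothesis on arrows gives $\mathrm{Ch}(r)\subseteq T-r\subseteq W-r$. By $(\star)$ and the sandwich rule, $u(r\mid T-r)=u(r\mid W-r)$, that is, $r\perp_u B\mid T-r$. Hence

$$u(B\mid T)=u(B\mid T-r)=u(B\mid Z-r).$$

The first equality is symmetry. The second is the induction hypothesis for $L-r$, $R$, and $Z-r$. Since $Z-r\subseteq Z\subseteq T$, the sandwich rule finishes the proof. ∎

*Proof of Theorem 1.*

**Decomposition $\Leftrightarrow(\star)$.** Subtracting the decompositions of $u(W)$ and $u(W-r)$ gives $(\star)$. Conversely, $(\star)$ says $u(W)=u(r\mid\mathrm{Ch}(r))+u(W-r)$, and iterating gives the decomposition.

**Local $\Rightarrow(\star)$.** The set $W-r$ contains $\mathrm{Ch}(r)$. It is child-closed and omits $r$, so it contains no ancestor of $r$. Apply the local condition with $N=(W-r)\setminus\mathrm{Ch}(r)$.

**$(\star)\Rightarrow$ Global.** Suppose $Z$ $v$-separates $X$ and $Y$. Let $W$ be the node set of $H$, which is child-closed in $G$. Let $L$ be the union of the connected components of $H$ that meet $X$, and let $R=W\setminus L$. By Lemma 1, $Y\subseteq R$. An arrow between $L$ and $R$ is absent from $H$, so it points into $Z$. Lemma 2 gives $(R\setminus Z)\perp_u(L\setminus Z)\mid Z$. Consistency, applied on each side, gives $X\perp_u Y\mid Z$.

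**Global $\Rightarrow$ Local.** It suffices to show that $\mathrm{Ch}(v)$ blocks every path from $v$ to $\mathrm{NA}(v)$. If the path begins $v\to c$, then $c$ is an interior non-fork in $\mathrm{Ch}(v)$. Otherwise the path begins by climbing through ancestors of $v$. It cannot end at an ancestor, so the climb stops at a fork. By acyclicity, neither that fork nor any of its ancestors is a child of $v$. ∎

## Appendix C. Proof of completeness

Call a walk *$S$-open* if the positions at which it visits $S$ are exactly its forks. In particular, its ends lie outside $S$.

**Lemma 3 (Open walks).** *For disjoint $X,Y,Z$, the set $Z$ fails to $v$-separate $X$ and $Y$ if and only if a $Z$-open walk joins them.*

*Proof.* Take an unblocked path. For each fork $m\notin Z$, choose a shortest directed path $z\to\cdots\to m$ from $Z$, and replace $m$ by the detour $m\leftarrow\cdots\leftarrow z\to\cdots\to m$. The resulting walk is $Z$-open.

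Conversely, a $Z$-open walk from $X$ to $Y$ has no arrow into $Z$. Tracing its arrows backwards from any position leads to a fork or an end, and thus to $X\cup Y\cup Z$. So the walk lies in $H$, and Lemma 1 rules out separation. ∎

*Proof of Theorem 2, part 2.* For a walk $\pi$, let $\chi_\pi(S)$ be $1$ if $\pi$ is $S$-open and $0$ otherwise. Only finitely many distinct functions on subsets of $V$ arise in this way. List them as $\chi_1,\dots,\chi_k$, and define, for every realization of $S$,

$$u(S)=\sum_{i=1}^k 3^i\bigl(\chi_i(S)-\chi_i(\emptyset)\bigr).$$

Then $u(\emptyset)=0$ and $\Delta_u=\sum_i3^i\Delta_{\chi_i}$. We show that $\Delta_u(X,Y\mid Z)=0$ exactly when $Z$ $v$-separates $X$ and $Y$.

*Suppose they are separated.* We claim that $\Delta_{\chi_\pi}(X,Y\mid Z)=0$ for every walk $\pi$. If $\pi$ avoids $X$ or avoids $Y$, the four terms cancel in pairs. If it meets both, take a shortest segment of $\pi$ between $X$ and $Y$. The interior of this segment avoids $X\cup Y$. If $\pi$ were $S$-open for some $Z\subseteq S\subseteq X\cup Y\cup Z$, the segment would therefore be $Z$-open, contrary to Lemma 3. So all four terms vanish.

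*Suppose they are not separated.* Lemma 3 gives a $Z$-open walk $\pi$ from $X$ to $Y$. It is not open for any set containing one of its ends, so $\Delta_{\chi_\pi}(X,Y\mid Z)=1$. Thus the numbers $\Delta_{\chi_i}(X,Y\mid Z)$ are integers in $[-2,2]$, not all zero. If $j$ is the last index with a nonzero term, then

$$|\Delta_u(X,Y\mid Z)|\ \ge\ 3^j-2\sum_{i=1}^{j-1}3^i\ >\ 0.$$

The independencies of $u$ are therefore exactly the $v$-separations of $G$. Separation persists when $Y$ is replaced by a subset, so $u$ is consistent. It obeys the global v-CMC, and hence the decomposition v-CMC by Theorem 1. ∎

## Appendix D. A worked example

Let $G$ have arrows $z\to m$, $m\to x$, and $m\to y$. Given $\{z\}$, the path $x\leftarrow m\to y$ is unblocked, and Lemma 3 turns it into the walk

$$\pi:\quad x\leftarrow m\leftarrow z\to m\to y.$$

Here $\chi_\pi(S)=1$ only for $S=\{z\}$. So $\Delta_{\chi_\pi}(x,y\mid Z)$ equals $1$ for $Z=\{z\}$, and vanishes for the three separating sets $\emptyset$, $\{m\}$, and $\{m,z\}$.

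This indicator alone is not consistent, since $\Delta_{\chi_\pi}(x,\{y,z\}\mid\emptyset)=0$ while $\Delta_{\chi_\pi}(x,z\mid\emptyset)=-1$. The weighted sum over all walks removes such accidental independencies.
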